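# Worst-case limits of multi-agent circumnavigation of irregular dynamic shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of agents affects the circumnavigation of a planar shape from measurements of the distance to its boundary. The boundary is any Jordan curve of length at most $L$ that drifts, in Hausdorff distance, at most $\varepsilon$ times as fast as the agents, with $\varepsilon$ below an absolute constant. The following are worst-case results for deterministic protocols and exact measurements. One sensing agent can circle every such boundary while staying within $O(\varepsilon L)$ of it, and no finite team can improve this order. If the agents must stay within a small multiple of $\varepsilon L$, some target shuts all of them out of a part of its boundary forever, even when they know its current shape. When individual boundary points have speed at most $\varepsilon$, the critical distance is $\varepsilon^{1+o(1)}L$. More agents do improve the estimate of the shape, but only by a square root: the optimal Hausdorff error with $n$ agents is $\varepsilon L/\sqrt n$, up to a factor $O(1+\log\min\{n,1/\varepsilon\})$.

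## I. INTRODUCTION

Algal blooms, oil slicks and plumes can be monitored by vehicles that travel along their fronts. These fronts stretch and fold while the vehicles are under way. Anyone planning such a mission has to decide how many vehicles should carry a sensor, and what accuracy that number will buy.

Shames et al. [3] showed that one agent can circle a slowly drifting point using distance measurements. Fonseca, Wei, Johansson and Johansen [1] passed from a point to a shape, which they model as a circle with drifting centre and radius. One of their agents measures its distances to the centre and to the boundary, and the errors are bounded in proportion to the drift under persistent excitation. They leave two questions open. Can the circular model be dropped? Can boundary distances alone suffice, perhaps with a sensor on every agent? Their later paper [2] treats the second question for circles.

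Beyond circles, Matveev and coauthors [4], [5] study the following of smooth moving curves. The assumptions of [5] include bounded third derivatives and a unique nearest boundary point throughout the operating zone. Susca et al. [6] and Saldaña et al. [7] reconstruct moving boundaries by polygons and by Fourier series. In perimeter surveillance [8], [9], $n$ agents share a path of length $L$ and revisit each point in time of order $L/n$. This suggests that a boundary drifting at rate $\varepsilon$ can be followed, and estimated, with error of order $\varepsilon L/n$.

We show that both expectations fail for general shapes. Assume only that the boundary is a Jordan curve of length at most $L$ with sufficiently small Hausdorff drift rate $\varepsilon$. For deterministic protocols with exact measurements, we prove the following worst-case statements.

1. The smallest distance from the boundary within which $n$ agents can circumnavigate is $\Theta(\varepsilon L)$, *with constants independent of $n$*. A single sensing agent, as in [1], is therefore optimal up to a constant factor. It needs no centre measurement, satellite image or excitation assumption.
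2. The obstruction persists, at distance $\varepsilon^{1+o(1)}L$, when every boundary point has speed at most $\varepsilon$.
3. The smallest estimation error is $\varepsilon L/\sqrt n$, up to a factor $O(1+\log\min\{n,1/\varepsilon\})$. For fixed $\varepsilon$ and $L$, the order $n^{-1/2}$ is exact.

The main contribution is the lower bounds, and we know of no earlier ones of this kind. They show that a very slow curve, without ever being cut, can form a one-way gate for agents that must stay near it. Our constructions adapt the classical von Koch curve and H-tree. Continuing an attack where the agents are fewest is a standard device in collective exploration [10]. Related adversarial models occur in the patrolling of rings with missing edges [11] and in the tracking of evolving point sets [12].

Section II collects geometric facts, and Section III poses the problem. Section IV gives the protocol and the lower bounds. Section V works through an example, and Section VI concludes.

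**Notations.** The Euclidean norm is $\|\cdot\|$, the closed $r$-neighbourhood of a set $A$ is $A^r$, and $x_+=\max\{x,0\}$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, are absolute and may change between occurrences. We do not optimise them.

## II. PRELIMINARIES

The Hausdorff distance between nonempty compact sets satisfies
$$d_H(A,B)=\sup_{x\in\mathbb R^2}|\operatorname{dist}(x,A)-\operatorname{dist}(x,B)|. \tag{1}$$
The Fréchet distance $d_F$ between two Jordan curves is the infimum of $\max_x\|\phi(x)-x\|$ over homeomorphisms $\phi$ between them. For arcs, $\phi$ must match the initial points. Matching two monotone parametrisations that may pause gives the same infimum. Clearly $d_H\le d_F$.

Given a finite set $Z$ and $0<w\le r$, let $U$ be the union of the closed squares of the grid $w\mathbb Z^2$ that meet $Z^{2r}$. Let $G(Z,r,w)$ be the plane graph formed by their vertices and sides.

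**Lemma 1.** *Let $\Gamma$ be a Jordan curve of length at most $L$ with $d_H(Z,\Gamma)\le 2r$.*

*(a) $\Gamma\subset U\subset\Gamma^{6r}$.*

*(b) $G(Z,r,w)$ is connected and has total length at most $620\,r(L+r)/w$.*

*(c) If $|y_x-\operatorname{dist}(x,\Gamma)|\le\sigma$ for every vertex $x$, then the set of vertices with $y_x\le w+\sigma$ is within Hausdorff distance $w+2\sigma$ of $\Gamma$.*

*Proof.* We have $\Gamma\subset Z^{2r}\subset U\subset Z^{4r}$, which gives (a).

Each disc forming $Z^{2r}$ meets $\Gamma$, so $Z^{2r}$ is connected. Touching squares share a vertex, so the graph is connected too. The curve is covered by at most $L/r+1$ discs of radius $r$. Hence $U$ has area at most $49\pi r(L+r)$, and the length of the graph is at most $4/w$ times this area.

For (c), every point of $\Gamma$ is within $w$ of a vertex, and that vertex is selected. Every selected vertex is within $w+2\sigma$ of $\Gamma$. ∎

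## III. PROBLEM STATEMENT

A *target* is a family $\Gamma(t)$, $t\ge0$, of Jordan curves of length at most $L$. The class $\mathcal H$ consists of the targets with
$$d_H(\Gamma(t),\Gamma(s))\le\varepsilon|t-s|. \tag{2}$$
By (1), this says exactly that the distance to the boundary, read at any fixed place, drifts at rate at most $\varepsilon$. The smaller class $\mathcal F$ is defined by (2) with $d_F$ in place of $d_H$. It bounds the speed of individual boundary points, so a new fold cannot peel off all at once. The circles of [1] with circumference at most $L$ belong to $\mathcal F$, with $\varepsilon$ the sum of the drift rates of centre and radius.

There are $n$ point agents, with dynamics and measurements
$$\dot p_i=u_i,\qquad \|u_i\|\le1,\qquad |y_i(t)-\operatorname{dist}(p_i(t),\Gamma(t))|\le\delta. \tag{3}$$
They know their positions and $\varepsilon,L,\delta$, share all information, and may cross the boundary. A *protocol* is a deterministic causal rule that produces the controls and an estimate $\hat\Gamma(t)$ from the measurements.

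In the lower bounds we take $\delta=0$ and also tell each agent on which side of the curve it is. We use only the following form of causality. If two targets give the same readings on $[0,t]$ along the trajectories generated by one of them, then the trajectories and estimates agree on $[0,t]$. An *informed protocol* may use the entire past and present of $\Gamma$, so this agreement is required only of targets that coincide on $[0,t]$.

**Definition 1 (Circumnavigation).** The agents circumnavigate with accuracy $d$ if there is a finite $T$ such that, for all sufficiently large $t$,

1. every agent lies in the *tube* $\Gamma(t)^d$, and
2. every point of $\Gamma(t)$ is within $d$ of a position occupied by some agent during $[t-T,t]$.

This definition asks for no direction of travel and no spacing, which makes the impossibility results stronger. Our protocol also winds around the target.

**Problem 1.** Let $\delta=0$ and $\mathcal C\in\{\mathcal H,\mathcal F\}$. Determine the infimum $d^*_{\mathcal C}(n)$ of the accuracies that a protocol can guarantee on all of $\mathcal C$. Determine also
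$$e^*_{\mathcal C}(n)=\inf_{\text{protocols}}\ \sup_{\Gamma\in\mathcal C}\ \limsup_{t\to\infty}d_H(\hat\Gamma(t),\Gamma(t)),$$
where the agents are free to go anywhere.

## IV. MAIN RESULTS

### A. The protocol

Put $r_*=10^6\varepsilon L+16\delta$. Stage $k$ begins at time $t_k$ with a finite set $Z_k$ and lasts $T_k=10^4(L+r_k)$. Here $t_0=0$ and
$$Z_0=\{p_1(0)\},\qquad r_0=\max\{r_*,\,y_1(0)+\delta+L\},\qquad r_{k+1}=\max\{r_*,\,r_k/2\}.$$

In stage $k$, agent 1 goes straight to a nearest point of $Z_k$, and then to a nearest vertex of $G_k=G(Z_k,r_k,r_k/4)$. There it starts a *lap*. This is a closed depth-first traversal of a spanning tree of $G_k$, into which one counterclockwise walk around the outer contour of $G_k$ is inserted. The agent takes a reading at every vertex and then waits for the stage to end. The set $Z_{k+1}$ is given by Lemma 1(c) with $\sigma=\varepsilon T_k+\delta$.

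By default, every other agent heads for a nearest point of $Z_k$ and stops there, and the estimate is $Z_k$. If $n\ge3$, form two groups of $m=\lfloor(n-1)/2\rfloor$ agents from agents $2,\dots,n$. Once a stage begins with $r_k=r_*$ and all agents within $13r_*$ of $Z_k$, the groups take turns as follows.

The group deployed in stage $k$ takes a closed spanning-tree traversal of $G'_k=G(Z_k,r_*,r_*/\sqrt m)$ and cuts it into $m$ equal pieces, one per member. Each member joins $G_k$ as agent 1 does. It follows $G_k$ and leaves it through a point of $Z_k$ nearest to the start of its piece. It then sweeps its piece back and forth until stage $k+1$ ends. During stage $k+1$, the estimate is given by Lemma 1(c), using this group's latest readings and $\sigma=\varepsilon T_k/(4\sqrt m)+\delta$.

**Theorem 1.** *Let $0<\varepsilon\le10^{-6}$, $\delta\ge0$ and $n\ge1$. For every target in $\mathcal H$ and all initial positions, the protocol circumnavigates with accuracy $15r_*$, and*
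$$\limsup_{t\to\infty}d_H(\hat\Gamma(t),\Gamma(t))\le \frac{4r_*}{\sqrt n}+2\delta=O\Big(\frac{\varepsilon L}{\sqrt n}+\delta\Big). \tag{4}$$
*Moreover, for all large $t$, the current lap winds once around every point enclosed by $\Gamma(t)$ and farther than $6r_*$ from it.*

*Proof.* We treat in turn the coarse estimates $Z_k$, the laps and the refined estimate.

1) The parameters satisfy $\varepsilon T_k\le r_k/16$ and $\delta\le r_k/16$. We prove by induction that
$$d_H(Z_k,\Gamma(t_k))\le r_k,\qquad \operatorname{dist}(p_1(t_k),Z_k)\le13r_k. \tag{5}$$
This holds for $k=0$. If it holds for $k$, then $d_H(Z_k,\Gamma(t))\le2r_k$ throughout stages $k$ and $k+1$, so Lemma 1 applies at those times. The graph $G_k$ has length at most $2480(L+r_k)$. The approach has length at most $14r_k$, and the lap uses each edge at most four times. Thus the agent finishes in time.

By (1), (2) and Lemma 1(c),
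$$d_H(Z_{k+1},\Gamma(t_{k+1}))\le r_k/4+2\varepsilon T_k+2\delta\le r_k/2\le r_{k+1}.$$
The agent ends within $6r_k\le12r_{k+1}$ of $\Gamma(t_{k+1})$. This proves (5).

2) After finitely many stages, $r_k=r_*$ and $T_k=T$ are constant. By (5) and Lemma 1(a), agent 1 stays within $15r_*$ of the curve. During stage $k+1$, every boundary point is within $r_*$ of a vertex visited in stage $k$. This gives condition 2 of Definition 1.

The unbounded face of $G_k$ misses $\Gamma(t)$ during stage $k$, so it lies outside that curve. An enclosed point farther than $6r_*$ from $\Gamma(t)$ therefore lies in a bounded face. The outer contour winds once around it, and the tree traversal contributes zero.

3) Now $d_H(Z_k,Z_{k+1})\le3r_*$. Under the default rule, a distance $D$ from $Z_k$ becomes a distance at most $(D-T)_++3r_*$ from $Z_{k+1}$. Hence the turns eventually start.

A group member reaches its piece in time at most $19r_*+2480(L+r_*)\le T/4$. A full sweep takes at most
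$$2480(L+r_*)/\sqrt m\le T/(4\sqrt m).$$
The member stays within $15r_*$ of the curve and finishes within $7r_*$ of $Z_{k+2}$, ready for its next turn. Throughout stage $k+1$, every vertex of $G'_k$ has a reading of age at most $T/(4\sqrt m)$. Lemma 1(c) bounds the error by $2r_*/\sqrt m+2\delta$, and $m\ge n/4$ gives (4). For $n\le2$, the error of $Z_k$ is at most $2r_*$, which also gives (4). ∎

**Remark 1.** Agents without sensors can instead follow $p_i(t)=p_1(t-(i-1)T/n)$. They are then equally spaced in time along the track of agent 1, and stay within $16r_*$ of the boundary.

### B. One-way gates

For the rest of this section, $0<\varepsilon\le1/2$. We first build a short piece of boundary that agents in the tube cannot pass from left to right.

**Definition 2 (Gate).** Let $0<d\le\ell/32$. Call an arc *admissible* if it is simple and polygonal, has length at most $12\ell$, runs from $(-\ell,0)$ to $(\ell,0)$, and otherwise lies in $(-\ell,\ell)\times[-\ell,\ell]$. A *gate* for $d_H$ or $d_F$ is a family $A(t)$, $t\ge0$, of admissible arcs with two properties.

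1. It moves at speed at most $\varepsilon/2$ in that metric. At this speed, each $A(t)$ can also be deformed into the straight segment in finite time, through admissible arcs.
2. Extend $A(t)$ by the rest of the horizontal axis. No path of speed at most 2 that stays within $d$ of the extended arc leads from the line $x=-2\ell$ to the line $x=2\ell$.

Property 1 lets us switch a gate on and off. Our first gate is a conveyor that carries rectangular teeth to the left faster than an agent can climb over them.

**Lemma 2.** *A gate for $d_H$ exists if $d\le\varepsilon\ell/32$.*

*Proof.* Put $\lambda=4d$ and $P=4\lambda/\varepsilon\le\ell/2$. Let $u$ be the fractional part of $t/P$. The arc follows the axis, except that it goes up, across and down a tooth of height $\ell$ over each of the following intervals, given in units of $\lambda$:
$$[0,1-u],\quad[2-2u,3-2u],\quad[4-2u,5-2u],\quad[6-2u,7-2u],\quad[7-u,7].$$
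The last tooth is omitted when $u=0$.

These arcs are admissible. Their vertices move at speed at most $2\lambda/P=\varepsilon/2$. As $u\downarrow0$, and also as $u\uparrow1$, the arc converges in $d_H$ to the one with teeth over $[0,1]$, $[2,3]$, $[4,5]$ and $[6,7]$. Lowering the teeth flattens any of the arcs. This proves property 1.

Suppose a path violates property 2. It has a subpath, of some duration $s$, that crosses the strip $5/2\le x/\lambda\le9/2$ from left to right without leaving it. Along this subpath, $X=x/\lambda+2t/P$ increases by $2+2s/P$. So $X$ passes through more than $1+2s/P$ consecutive half-integers.

When $X$ is a half-integer, the abscissa of the path is the middle of a tooth or of a gap of width $\lambda$, according to parity. Its height is then within $d$ of $\ell$ or of $0$, respectively. Going from one half-integer to the next therefore takes time at least $(\ell-2d)/2\ge P/2$. Hence $s>(2s/P)(P/2)=s$, a contradiction. ∎

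This gate peels new teeth off a wall at full height, which the class $\mathcal F$ forbids. The next gate grows every tooth slowly. It uses teeth upon teeth, each present only around the time when it is needed.

**Lemma 3.** *There is an absolute constant $C$ such that a gate for $d_F$ exists if $d\le\varepsilon\ell\exp(-C\sqrt{\log(1/\varepsilon)})$.*

*Proof.* We define the folds, schedule them, bound their size, separate them, and finally show that they cannot be passed.

1) *Folds.* Let $M=2^{\lceil\sqrt{\log_2(1/\varepsilon)}\rceil+6}$. To *fold* the unit segment, raise teeth of height $1/16$ over the intervals
$$[\tfrac14+\tfrac{2j}M,\ \tfrac14+\tfrac{2j+1}M],\qquad 0\le j<M/4.$$
The result is a simple path in the lattice $M^{-1}\mathbb Z^2$ with $N=M+M^2/32$ edges, which we call the *children* of the segment. Other oriented segments are folded by similarity.

Put $\lambda=20d$, $\tau=2d$ and $\lambda_i=\lambda M^i$. Let $K\ge1$ be the least integer with
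$$\nu:=\frac{\lambda_K}{N^K\tau}=10(M/N)^K\le\varepsilon/4.$$
Divide the axis into the level-$K$ edges $[j\lambda_K,(j+1)\lambda_K]$, $j\in\mathbb Z$. For $i\ge1$, the children of a level-$i$ edge have level $i-1$. Number the level-0 edges $e_k$, $k\in\mathbb Z$, in their order along the fully folded curve, with $e_0$ starting at the origin.

2) *Schedule.* Give $e_k$ the time slot $[k\tau,(k+1)\tau]$. For an edge $E$ of level $i\ge1$, let $I_E$ be the union of the slots of its level-0 descendants, an interval of length $N^i\tau$. Put $s_i=\lambda_i/\varepsilon$ and
$$\theta_E(t)=\min\{1,\ (2-2\operatorname{dist}(t,I_E)/s_i)_+\}.$$

At time $t$, start from level $K$ and recursively replace every edge with $\theta_E(t)=1$ by its children. Call the remaining edges *leaves*. Draw each leaf of positive level with its teeth at $\theta_E(t)$ times their full height. This defines an infinite curve $\gamma(t)$. During slot $k$, the edge $e_k$ is a leaf.

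Since $s_{i-1}\le s_i/2$, a child has teeth only while its parent is fully folded. Each point is therefore moved by one level at a time, at speed at most $(\lambda_i/16)(2/s_i)=\varepsilon/8$.

3) *Size.* A level-$K$ edge $E$ is the interval $\nu I_E$ of the axis, and $\nu s_K\le\lambda_K/4$. So $\gamma(t)-(\nu t,0)$ agrees with the axis outside $[-2\lambda_K,2\lambda_K]^2$.

At most $2+2s_i/(N^i\tau)$ edges of level $i$ have $\theta_E(t)>0$, and each adds length at most $M\lambda_i$. Since $M^2/N\le32$, the total added length is at most
$$\sum_{i=1}^K M\big(2\lambda_i+20\cdot32^i\lambda/\varepsilon\big). \tag{6}$$
Minimality of $K$ gives $(M/32)^{K-1}\le40/\varepsilon$. Hence $K=O(\sqrt{\log(1/\varepsilon)})$ and $\lambda_K=O(M32^Kd/\varepsilon)$. Both $\lambda_K$ and (6) are thus at most
$$O(M^232^Kd/\varepsilon)\le(d/\varepsilon)\exp\big(O(\sqrt{\log(1/\varepsilon)})\big).$$
For large $C$ this is at most $\ell/4$, and also $d\le\ell/32$.

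Let $A(t)$ be the part of $\gamma(t)-(\nu t,0)$ with $|x|\le\ell$. Its Fréchet speed is at most $\varepsilon/8+\nu\le\varepsilon/2$. It can be flattened one level at a time, finest first, without increasing its length.

4) *Separation.* Attach to the unit segment the rhombus $|y|\le\frac12\min\{x,1-x\}$, and to every edge a similar copy. The rhombus of an edge contains its teeth at every height, as well as the rhombi of its children. It lies within a quarter of an edge length of the edge.

We claim that the rhombi of non-consecutive leaves are at least $9d$ apart. Take their ancestors $E,E'$ that are distinct siblings or distinct edges of level $K$, counting a leaf as its own ancestor. If $E,E'$ are not consecutive, they are disjoint lattice edges, so their rhombi are at least $\lambda/2$ apart.

Otherwise they share a vertex $v$. Their rhombi lie in cones with apex $v$, separated by an angle of at least $\pi/2-2\arctan\frac12$, whose sine is $3/5$. At least one of the two leaves does not have $v$ as an endpoint. That leaf has an ancestor without the endpoint $v$ whose parent does have this endpoint. This ancestor is at least one lattice step from $v$, so its rhombus is at least $3\lambda/4$ from $v$. The two leaf rhombi are therefore at least $\frac35\cdot\frac34\lambda=9d$ apart.

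The same cones show that the rhombi of consecutive leaves meet only at their common endpoint. Hence the curve is simple, also during flattening, and property 1 holds.

5) *Blocking.* During slot $k$, let $\gamma_k^-(t)$ and $\gamma_k^+(t)$ be the parts of the curve before and after $e_k$. They are at least $9d$ apart. Consider a path as in property 2. In the frame of $\gamma$, its distance to $\gamma_k^-$ grows at rate at most $2+\nu+\varepsilon/8\le3$.

Suppose this distance is at most $d$ at some time in slot $k$. It then stays at most $d+3\tau=7d$ for the rest of the slot, so the path stays at least $2d$ from $\gamma_k^+$. Being in the tube, the path ends the slot within $d$ of $\gamma_k^-\cup e_k=\gamma_{k+1}^-$. By induction, it never comes within $d$ of the current $\gamma_k^+$.

A tube point on the line $x=-2\ell$ of the gate is within $d$ of $\gamma_k^-$, and one on $x=2\ell$ is within $d$ of $\gamma_k^+$. This proves property 2. ∎

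### C. No finite team can narrow the tube

A gate alone does not defeat a team, which could station agents on both sides of it. We now use gates to expel those agents.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $\ell=L/220$. There is an absolute constant $C_0$ for which the following holds. Suppose that*

*(a) $\mathcal C=\mathcal H$ and $0<d\le\varepsilon L/7040$, or*

*(b) $\mathcal C=\mathcal F$ and $0<d\le\varepsilon L\exp(-C_0\sqrt{\log(1/\varepsilon)})$.*

*For every $n$ and every informed protocol, there is a polygonal target in $\mathcal C$ with the following property. If all agents eventually remain in $\Gamma(t)^d$, then some fixed point eventually remains on $\Gamma(t)$ and at distance at least $\ell$ from every agent. If, in addition, the protocol uses only distance measurements, then*
$$\limsup_{t\to\infty}d_H(\hat\Gamma(t),\Gamma(t))\ge\ell/2. \tag{7}$$

*Proof.* We build a region that cannot be entered, define the target, show that the region empties, and deduce (7).

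1) Start from the boundary of the square $[-20\ell,20\ell]\times[-40\ell,0]$. We insert gates from Lemma 2 or Lemma 3 into its top side. Their centres stay in $[-15\ell,15\ell]$, remain at least $6\ell$ apart, and may slide at speed at most $\varepsilon/2$. With at most six gates, the length is at most $220\ell=L$ and the speed is at most $\varepsilon$.

A *pen* consists of a gate centred at $x_-$ and a mirrored gate centred at $x_+>x_-$. Its *hull* and *core* are, respectively,
$$[x_--2\ell,\,x_++2\ell]\times[-2\ell,2\ell]\quad\text{and}\quad[x_-+2\ell,\,x_+-2\ell]\times[-2\ell,2\ell].$$

While a pen runs, an agent that stays in the tube cannot get from outside the hull into the core. Indeed, the horizontal sides of the hull are at least $\ell>d$ from the curve. The agent would therefore have to cross the square of side $4\ell$ centred at one of the gates, from its outer side to its inner side. In that square, the tube is the tube of the extended gate. In the frame of the gate, the agent has speed at most 2. Definition 2 excludes such a crossing.

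2) The target evolves in rounds. Each round begins with one pen, with gates at $\pm15\ell$, and has three steps.

- *Test.* During a time $2\ell/\varepsilon$, either leave the segment $[4\ell,6\ell]$ flat, or raise and lower a triangular bump of height $\ell$ over it. Choose the alternative for which the protocol has the larger estimation error at the middle of this step.
- *Split.* Switch on two more pens, one with gates at $-9\ell,-3\ell$ and one with gates at $3\ell,9\ell$. Their hulls are disjoint and lie in the core of the old pen.
- *Select.* Once both are running, count the agents in their hulls. Keep the pen with the smaller count, or the left one in a tie. Switch off the other four gates. Then slide the two remaining gates outwards to $\pm15\ell$.

The bump does not affect the argument of part 1. The protocol is deterministic and causal, and every round lasts at least $2\ell/\varepsilon$. Thus this recursion defines a target in $\mathcal C$ for all time.

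3) Let $m_k$ be the count of the pen kept in round $k$, and suppose that the agents stay in the tube from then on. By part 1, only these $m_k$ agents can be in its core at the next selection. Hence
$$m_{k+1}\le m_k/2. \tag{8}$$
Eventually $m_k=0$. From then on, the core of the current pen is empty, and every later selection keeps the left pen. So eventually the empty core always contains $[-7\ell,-5\ell]\times[-2\ell,2\ell]$, and the point $(-6\ell,0)$ always lies on the curve. This is the required point.

4) In each later test, every agent is within $d$ of the curve and outside the core. It is therefore at least $\ell>d$ from the rectangle $[4\ell,6\ell]\times[0,\ell]$, outside which the two alternatives agree. Both alternatives give the same readings, and hence the same estimate. At the middle of the test, the two curves are at Hausdorff distance at least $\ell$. The larger error is at least $\ell/2$, which proves (7). ∎

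### D. The square-root law for estimation

We now let the agents leave the tube. The target will grow fine structure around a random point, whose location it reveals too slowly for the agents to gather there. Put
$$\Lambda=1+\log_2\min\{n,1/\varepsilon\}.$$

**Theorem 3.** *Let $0<\varepsilon\le1/2$. For every $n$ and every protocol using only distance measurements, even exact and signed ones, there is a polygonal target in $\mathcal F$ with*
$$\limsup_{t\to\infty}d_H(\hat\Gamma(t),\Gamma(t))\ge\frac{c\,\varepsilon L}{\Lambda\sqrt n}.$$

*Proof.* We describe a finite evolution that forces this error once, whatever happened before. The target can then undo that evolution and start again. The five parts give the geometry, the random choices, the length bound, an unvisited point and a hidden change.

1) *Geometry.* Let $h=c_1\varepsilon L/\Lambda^2$, where $c_1$ is a small absolute constant. Let $J\ge4$ be the least integer with $2^J\ge\sqrt n/\Lambda$. Put $w_j=2^{-j}h$ and $\tau_j=w_j/\varepsilon$. Since $\Lambda\le2\sqrt n$,
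$$w_J\ge\frac{c_1\varepsilon L}{32\Lambda\sqrt n}. \tag{9}$$

Tile the strip $|y|\le h/2$ by squares of side $h$. Subdivide them dyadically, so that level-$j$ squares have side $w_j$. The *H* of such a square consists of a horizontal bar of length $w_j/2$ centred in the square, and two vertical bars of that length centred at its ends. Its four tips are the centres of the four subsquares. It can be grown from the centre in time $\tau_j/2$, with tips moving at speed $\varepsilon$.

Start with the segment $[-L/10,L/10]\times\{0\}$. We grow H's in level-0 squares along this segment, whose horizontal bars are already present, and in subsquares of squares that have an H. For $j\ge1$, the earlier bars meet the interior of a level-$j$ square only in half of its vertical midline. A new H therefore meets them only at its centre, and the growing set remains a tree.

The target is the boundary of the Minkowski sum of this tree with $[-\eta,\eta]^2$, where $\eta=w_J/100$. We use H's of level at most $J$, so all bars lie on a grid of spacing $w_J/4$. The boundary is thus a Jordan polygon. Its length is twice that of the tree plus $8\eta$. Growth pushes pieces of its sides outwards at speed $\varepsilon$, so its Fréchet speed is at most $\varepsilon$.

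2) *Random choices.* Let $k=\min\{J,\lceil\log_2(\Lambda/\varepsilon)\rceil\}$. Then $1\le k\le5\Lambda$. To see the upper bound, use the first term when $n\le1/\varepsilon$ and the second otherwise. Put $g_j=(2/3)^{(j-k)_+}$ and
$$a_0=L/20,\qquad a_j=\Lambda\tau_{\min\{j,k\}}\,g_j\quad(j\ge1),\qquad b_j=\begin{cases}0,&j<k,\\ hg_j/12,&j\ge k.\end{cases}$$
If $k<J$, then $\tau_k\le h/\Lambda$. Summing geometric series gives
$$\sum_{j=1}^J\frac{\tau_j}{a_j}\le\frac{k+3}{\Lambda}\le8,\qquad\sum_{j=k+1}^J\frac{\tau_j}{b_j}\le36,\qquad\sum_{j=0}^Jb_j\le\frac h4. \tag{10}$$

Let $\xi_0,\dots,\xi_J$ be independent, with $\xi_j$ uniform on $[-a_j,a_j]\times[-b_j,b_j]$. Write $z_j=\xi_0+\dots+\xi_j$. Let $W_j$ be the rectangle of values still possible for $z_J$ given $z_j$, enlarged by $4w_J$ on every side. These rectangles decrease with $j$ and lie in the strip. For small $c_1$, the level-0 squares that meet $W_0$ lie in $|x|<L/10$.

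Shift time so that the evolution occupies $[-\tau_0,0]$. For $j=0,\dots,J-1$, during $[-\tau_j,-\tau_{j+1}]$, grow the H of every level-$j$ square that meets $W_j$. During $[-\tau_J,0]$, keep the target still. Note that $\xi_J$ has no influence on this target.

3) *Length.* The rectangle $W_j$ has width $O(\Lambda\tau_{\min\{j,k\}}g_j)$ and height $O(hg_j)$. Both expressions inside $O(\cdot)$ are at least $w_j$. Each H has length $3w_j/2$, so the length added at level $j$ is
$$O\Big(\frac{\Lambda\tau_{\min\{j,k\}}\,h\,g_j^2}{w_j}\Big)=O\Big(\frac{\Lambda h}{\varepsilon}\Big(\frac89\Big)^{(j-k)_+}\Big).$$
The total is $O(\Lambda^2h/\varepsilon)=O(c_1L)$. For small $c_1$, the boundary has length at most $L$, even with one more H of level $J$.

4) *An unvisited point.* Fix an agent and a time $t\in[-\tau_J,0]$. Let $q_j$ be its position at time $-\tau_j$ for $j<J$, and let $q_J$ be its position at time $t$. By causality, $q_j$ is a function of $\xi_0,\dots,\xi_{j-1}$. It is measurable, since it depends only on which of finitely many squares were chosen. Also $\|q_j-q_{j-1}\|\le2\tau_j$.

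The offset $S_j=z_j-q_j$ satisfies
$$S_j=S_{j-1}-(q_j-q_{j-1})+\xi_j.$$
Given $\xi_0,\dots,\xi_{j-1}$, it is uniform on a translate of $[-a_j,a_j]\times[-b_j,b_j]$ whose centre is within $2\tau_j$ of $S_{j-1}$.

For $j<k$, let $f_j$ be the density of the first coordinate $S_j^{(1)}$. Then $\|f_0\|_\infty=1/(2a_0)$, and for $1\le j<k$,
$$f_j(x)\le\frac{\Pr\big(|x-S^{(1)}_{j-1}|\le a_j+2\tau_j\big)}{2a_j}\le\Big(1+\frac{2\tau_j}{a_j}\Big)\|f_{j-1}\|_\infty.$$
At $j=k$, the same calculation bounds the planar density of $S_k$ by
$$\Big(1+\frac{2\tau_k}{a_k}\Big)\frac{\|f_{k-1}\|_\infty}{2b_k}.$$
For $j>k$, applying it to both coordinates multiplies the bound by $(1+2\tau_j/a_j)(1+2\tau_j/b_j)$. By (10), the product of all these factors is bounded by an absolute constant. So $S_J$ has density at most $C/(Lh)$, with $C$ independent of $c_1$.

Sample $[-\tau_J,0]$ at no more than $3/\varepsilon$ times, at most $w_J$ apart. An agent that comes within $4w_J$ of $z_J$ during this interval is within $5w_J$ of it at a sampled time. The probability that any agent does so is at most
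$$n\cdot\frac3\varepsilon\cdot25\pi w_J^2\cdot\frac C{Lh}=75\pi Cc_1\frac{n}{4^J\Lambda^2}\le75\pi Cc_1.$$
For small $c_1$ this is less than 1. Fix an outcome in which no agent comes that close.

5) *A hidden change.* Let $Q$ be a level-$J$ square containing $z_J$. Consider a second target, which also grows the H of $Q$ during $[-\tau_J,0]$. The two shapes differ only inside $Q$.

Let $p$ be any point with $\rho=\|p-z_J\|\ge4w_J$. On the segment from $z_J$ to $p$, take the point at distance $4w_J$ from $z_J$. It lies in $W_{J-1}$, and in a level-$J$ square other than $Q$. The centre of that square is a tip of both trees. Hence the two boundaries have a common point at distance at most
$$\rho-4w_J+w_J/\sqrt2+\eta\le\rho-3w_J$$
from $p$. Since $\operatorname{dist}(p,Q)\ge\rho-\sqrt2\,w_J$, the two targets give the same signed reading at $p$.

By part 4 and causality, they produce the same estimate at time 0. The new tips are at least $w_J/4$ from the first tree, so the boundaries are then at Hausdorff distance at least $w_J/4-3\eta\ge w_J/5$. One of the two errors is at least $w_J/10$. Choose that target and apply (9). ∎

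The three theorems give the following answer to Problem 1.

**Corollary 1.** *For $0<\varepsilon\le10^{-6}$, $\delta=0$ and every $n\ge1$,*
$$c\,\varepsilon L\le d^*_{\mathcal H}(n)\le C\varepsilon L,$$
$$\varepsilon L\,e^{-C\sqrt{\log(1/\varepsilon)}}\le d^*_{\mathcal F}(n)\le C\varepsilon L,$$
$$\frac{c\,\varepsilon L}{\Lambda\sqrt n}\le e^*_{\mathcal F}(n)\le e^*_{\mathcal H}(n)\le\frac{C\varepsilon L}{\sqrt n}.$$

*Proof.* Theorem 1 and $\mathcal F\subset\mathcal H$ give the upper bounds. For the target of Theorem 2, the two conditions of Definition 1 cannot both hold, because $\ell>d$. Theorem 3 gives the last lower bound. ∎

**Remark 2.** On $\mathcal H$, the width of the tube has a threshold effect on estimation. Agents allowed a distance $C\varepsilon L$ from the boundary achieve error $O(\varepsilon L/\sqrt n)$. Agents confined to a distance $c\varepsilon L$ have worst-case error at least $L/440$, however many they are.

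**Remark 3.** The gates have folds of width comparable to $d$. Theorem 2 is therefore consistent with the results for circles and regular curves in [1], [2], [4], [5]. It shows that, on $\mathcal H$, accuracy $o(\varepsilon L)$ cannot be guaranteed without some further restriction on the target.

## V. EXAMPLE

The following numbers are computed directly from Lemma 2 and Theorem 2. Take agents of speed 1 m/s, a boundary of length at most 22 km with drift 0.32 m/s, and $d=1$ m. Then $\ell=100$ m, $\lambda=4$ m and $P=50$ s. A gate carries a wall past a point at its middle every 25 s, whereas an agent needs at least 98 s to travel along a wall.

Testing, switching on and switching off take 625 s each. Sliding takes 11,250 s, so a round lasts less than 3.7 hours. With 1000 agents that remain in the tube, the first count is at most 500. By (8), the following counts are at most
$$250,\ 125,\ 62,\ 31,\ 15,\ 7,\ 3,\ 1,\ 0.$$
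Within 37 hours, the core of the pen has lost its last agent, and no agent can return to it.

## VI. CONCLUSIONS

For slowly drifting Jordan curves of bounded length, boundary distances measured by one agent suffice for circumnavigation. In the worst case over $\mathcal H$, no deterministic protocol for any finite team can follow the boundary more closely, beyond a constant factor. Additional sensing agents improve the estimate of the shape at the rate $n^{-1/2}$, and one protocol attains both guarantees.

Two gaps remain in Corollary 1: the factor $\Lambda$ in the estimation error, and the factor $\exp(O(\sqrt{\log(1/\varepsilon)}))$ in the accuracy for $\mathcal F$. Our protocol is also centralised and has large constants, so a practical decentralised version is still to be found.
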